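# The Minimax Budget of Classification-based Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many calls to a generative model are needed to find an $\varepsilon$-optimal policy under the standard assumptions of classification-based policy iteration: a policy space $\Pi$ closed under greedy improvement, and a sampling distribution with small concentrability. Direct policy iteration (DPI) uses $\widetilde O\big(\log|\Pi|/((1-\gamma)^8\varepsilon^2)\big)$ calls. We prove that, up to logarithmic factors, every algorithm needs this many. The lower bound holds even with a free critic whose uniform error is $\varepsilon(1-\gamma)^2$ times a polylogarithmic factor. A critic that is more accurate by a further polylogarithmic factor lowers the exponent from eight to at most six. The same construction shows that the factor $(1-\gamma)^{-2}$ by which DPI amplifies the approximation error of $\Pi$ is optimal, up to logarithmic factors, among algorithms with a polynomial budget.

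## 1. Introduction

Classification-based policy iteration estimates action-values by rollouts and asks a classifier for the policy in a space $\Pi$ that is closest to greedy (Lagoudakis & Parr, 2003; Lazaric et al., 2010). It needs no value function space, but its guarantee is expensive. Let $T=1/(1-\gamma)$. DPI runs for about $T$ iterations, each rollout lasts about $T$ steps, and returns have variance up to $T^2$. Each greedy step must also be accurate to $\varepsilon/T^2$, because errors are amplified by $T^2$. The total *budget* is therefore of order $T^8\log|\Pi|/\varepsilon^2$. In tabular problems the optimal power of $T$ is three (Azar et al., 2013).

Each of these factors looks avoidable. Gabillon et al. (2011) shorten the rollouts with a critic and argue that a rough one should suffice. They also propose reusing rollout data and ask for optimal rollout allocation strategies. The amplification $T^2$ is tight for approximate policy iteration itself (Bertsekas & Tsitsiklis, 1996). However, it has been reduced to $T$ by non-stationary policies (Scherrer & Lesner, 2012; Scherrer, 2014), by policy gradient under state aggregation (Russo, 2023), and by cautious updates with linear action-values (Weisz et al., 2022). Superpolynomial lower bounds are known when closure or the sampling distribution is taken away (Krishnamurthy et al., 2025; Li, 2026). When both are present, we know of no published lower bound beyond the tabular power of $T$.

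In this paper we show that none of the eight factors can be removed. **1)** Every algorithm needs $\widetilde\Omega(T^8\log|\Pi|/\varepsilon^2)$ calls, even with two actions, exact closure, an unrestricted generative model and an arbitrary output policy. **2)** A critic begins to reduce this budget when its error falls to about $\varepsilon/T^2$, and not before. **3)** If closure holds up to an error $d$, every algorithm with a polynomial budget can lose $\widetilde\Omega(T^2d)$.

The proof builds an MDP whose hidden state records the value promised to each policy in $\Pi$. This lets us choose which policy is greedy for which, while keeping the good policies invisible. Promised values come from the theory of repeated games (Abreu et al., 1990), and the accounting resembles reward shaping (Ng et al., 1999). We also use hidden leaves of a trajectory tree (Kearns et al., 1999) and uninformative state names (Sekhari et al., 2021; Foster et al., 2022).

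## 2. Preliminaries

We consider discounted MDPs with state space $\mathcal X$, finite action set $\mathcal A$ and rewards in $[0,1]$. A policy $\pi$ has transition kernel $P^\pi$ and value functions $V^\pi$ and $Q^\pi$. A *problem* consists of an MDP, an initial distribution $\eta$ and a sampling distribution $\rho$. For a finite space $\Pi$ of deterministic stationary policies, the expected error of a greedy step and the *inherent greedy error* are

$$\mathcal L_\pi(\rho;\pi')=\int\Big[\max_aQ^\pi(x,a)-Q^\pi\big(x,\pi'(x)\big)\Big]\rho(dx),\qquad d(\Pi)=\max_{\pi\in\Pi}\min_{\pi'\in\Pi}\mathcal L_\pi(\rho;\pi').$$

An algorithm knows $\mathcal X,\mathcal A,\gamma$ and $\Pi$. A *call* returns a sample from $\eta$, a sample from $\rho$, or the reward and a next state for any pair $(x,a)$. The budget is the number of calls.

An *$\alpha$-critic* is a fixed family of functions $\widehat V^\pi$, $\pi\in\Pi$, with $\|\widehat V^\pi-V^\pi\|_\infty\le\alpha$. A *critic query* returns one value $\widehat V^\pi(x)$ and is not charged to the budget.

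The output $\widehat\pi$ may be randomized, history-dependent and outside $\Pi$. It makes no calls or queries when it is run. Its *loss* is $\int(V^*-V^{\widehat\pi})\,d\eta$.

## 3. The Ledger MDP

The construction makes exact policy iteration climb a ladder of about $T$ levels. Each level contains many policies that are almost greedy, and only one of them, the *key*, leads upward. The others lead back to the previous policy. We first describe a latent process with actions $\{0,1\}$, and then turn it into an MDP.

Fix an integer $M\ge T$ and an amplitude $\zeta\in(0,1/8]$. Set

$$J=\lceil64\log M\rceil,\quad W=\lceil2\log_2(M^2+M)\rceil,\quad L=J(W+2),$$
$$\lambda=\gamma^2,\quad\beta=\lambda^L,\quad\Delta=\frac1\beta-1,\quad K=\Big\lfloor\frac1{40\Delta}\Big\rfloor-2.$$

We assume $T\ge3\cdot10^4L$. Then

$$2L/T\le\Delta\le3L/T\le10^{-4},\qquad K\ge1/(50\Delta)\ge200.\tag{1}$$

### 3.1. Policies

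There are $M$ *blocks*. Block $f$ contains an *anchor* $a_f$ and $M$ *variants* $b_{f,1},\dots,b_{f,M}$. Its *level* is $k(f)=f$ if $f\le K+1$, and $0$ otherwise. The *top* policy is $\top=a_{K+1}$. For $f\ne K+1$, the variant $b_{f,1}$ is the key of block $f$.

The map $G$ below will be the greedy map, and $v_\pi$ is a base value. Here $k=k(f)$.

| policy $\pi$ in block $f$ | $G(\pi)$ | $v_\pi$ |
|---|---|---|
| variant that is not a key | $a_f$ | $(20k+5)\Delta$ |
| anchor other than $\top$ | $b_{f,1}$ | $(20k+10)\Delta$ |
| key | $a_{k+1}$ | $(20k+15)\Delta$ |
| $\top$ | $\top$ | $1$ |

Each anchor forms a *group* by itself, and the variants of a block form one group. For $\pi\neq\top$, the policies $\pi$ and $G(\pi)$ lie in different groups.

### 3.2. The Latent Process

Time is divided into *epochs* of $J$ *rounds*. A round consists of a *coarse step*, a *fine step* and $W$ *word steps*. At each step every policy has a *letter*, which is the action it takes.

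At the start of an epoch, we draw two binary arrays with $J$ columns. The coarse array has one row per group and gives the letters at coarse steps. The fine array has one row per variant and gives the letters at fine steps, where all anchors have letter $0$. The arrays are uniform conditioned on being *generic*: any three coarse rows show all eight patterns, and any two fine rows show all four.

After each fine step, every policy receives a uniform *word* in $\{0,1\}^W$, conditioned on all words being distinct. This word gives its letters at the word steps. By a union bound, both conditioning events have probability at least $1/2$.

The *ledger* contains the index of the round within its epoch, a *mode* in $\{0,1,A,B,S\}$ and a *payoff* $u$. For every $\pi$ it also contains a *balance* $y_\pi$, a *target* $\bar y_\pi$ and a *remainder* $z_\pi$. Under $\eta$, the process starts an epoch in mode $0$ with $u=1$, $y_\pi=\bar y_\pi=v_\pi$ and $z_\pi=0$. It then obeys four rules.

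**(R1) Coarse and fine steps.** An action *deviates* from $\pi$ if it differs from the letter of $\pi$. The deviation is *good* if the action equals the letter of $G(\pi)$, and *bad* otherwise. The following changes are made for all $\pi$ simultaneously.

| | good deviation | bad deviation |
|---|---|---|
| coarse step | $y_\pi\leftarrow\max(y_\pi,\bar y_\pi)$ | $y_\pi\leftarrow\min(y_\pi,\bar y_\pi)$ |
| fine step | $z_\pi\leftarrow\max(z_\pi,0)$ | $z_\pi\leftarrow\min(z_\pi,0)$ |

**(R2) Word steps.** Let $\theta_\top=1$. For $\pi\ne\top$ of level $k$, let $\theta_\pi=20(k+1)\Delta$ in mode $B$ and $\theta_\pi=y_\pi$ in the other modes. Together with the words, draw $U$ uniformly from $[0,1]$ and set $\nu_\pi=\mathbb I\{U\le\theta_\pi\}$.

Each leaf of a binary tree of depth $W$ now receives a *label* $(\kappa,\sigma,e)\in\{0,A,B\}\times\{0,1\}\times\{0,\dots,20\}$. A leaf that is the word of exactly one policy $\pi$ receives the *label of $\pi$*. In this label $\sigma=\nu_\pi$, $e$ is the allowed integer nearest to $(\theta_\pi-y_\pi)/\Delta$, and

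- $\kappa=A$ for an anchor other than $\top$;
- for a variant, $\kappa=B$ if $z_\pi=0$ and $\kappa=0$ otherwise;
- for $\top$, $\kappa=A$ if the mode is $0$ and $y_\top>1$, and $\kappa=0$ otherwise.

All other leaves receive independent uniform labels. In mode $S$, the leaf of $\pi$ instead carries the pair $(y_\pi,z_\pi)$, and the other leaves carry $(0,0)$. The $W$ actions select a leaf.

**(R3) Update.** At the end of an epoch, if the mode is not $S$, the selected label determines

$$u'=\sigma-e\Delta\,\mathbb I\{\text{mode}=B\},\qquad y_\top'=(1+\Delta)y_\top-\Delta u',\qquad z_\top'=0,$$
$$y_\pi'=y_\pi+\Delta(\nu_\pi-\sigma),\qquad z_\pi'=(1+\Delta)z_\pi+\Delta(y_\pi-\theta_\pi+\sigma-u')\qquad(\pi\ne\top).$$

We then clip $y_\top'$ to $[1,2]$, the other balances to $[0,1/2]$, and the remainders to $[-100\Delta^2,100\Delta^2]$. Since $\beta(1+\Delta)=1$, in the absence of clipping every label gives

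$$(1-\beta)u'+\beta(y_\pi'+z_\pi')=y_\pi+z_\pi+(1-\beta)(\nu_\pi-\theta_\pi).\tag{2}$$

**(R4) Mode change.** At the end of every round, after any update, the mode changes as follows.

| mode | $\kappa=0$ | $\kappa=A$ | $\kappa=B$ |
|---|---|---|---|
| $0$ | $0$ | $1$ | $1$ |
| $1$ | $S$ | $A$ | $B$ |
| $A$ | $S$ | $A$ | $S$ |
| $B$ | $S$ | $S$ | $B$ |

On passing from mode $1$ to $A$ or $B$, all targets are reset to the current balances. At the end of a round in mode $S$, the process *closes* with the selected pair $(y,z)$. The payoff then stays $u$ until the epoch ends and equals $y+z$ forever after. In closed states all letters are $0$ and actions have no effect.

A latent state consists of the step index, the ledger and the unused letters. During word steps it also contains $(\nu_\pi)_\pi$ and the labeled subtree below the current node. Past letters and actions are not stored.

A ledger is *tame* if its mode is not $S$ and

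- $y_\top,\bar y_\top\in[1,1+3\Delta]$, and $y_\pi,\bar y_\pi\in v_\pi+\Delta\{-3,\dots,3\}$ for $\pi\neq\top$;
- $|z_\pi|\le20\Delta^2$ for all $\pi$, with $z_\pi=0$ unless the mode is $B$.

### 3.3. The Observed MDP

Add two absorbing states, *win* with reward $1$ and *lose* with reward $0$. All other rewards are $0$. At each step the latent process continues with probability $\gamma$. Otherwise it stops, and wins with probability $1/2+\zeta u$. Every policy therefore satisfies

$$V^\pi=\frac{\gamma T}{1+\gamma}\Big(\frac12+\zeta w^\pi\Big),\qquad w^\pi=(1-\lambda)\,\mathbf E^\pi\sum_{t\ge0}\lambda^tu_t,\tag{3}$$

where the expectation is over the latent process without stopping. Note that $u\in[-1,2]$.

The distribution $\rho$ gives mass $1/4$ to each absorbing state. Its other half is generated as follows. Start a round with a tame ledger drawn from a law $\mu$, chosen in Lemma 3, and take $i$ uniformly random actions, with $i$ uniform on $\{0,\dots,W+1\}$. In this draw, letters and words are uniform without conditioning.

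Only countably many latent states are reachable from $\eta$ or $\rho$. We hide them in two ways. First, a random relabeling $\varphi$ permutes the blocks uniformly and, independently, the variants within each block. Second, each latent state receives $1000M^2$ independent uniform *tags* in $[0,1]$. On entering a latent state, the MDP shows one of its tags at random, together with the vector that has the letter of $\pi$ in coordinate $\varphi(\pi)$.

Thus $\mathcal X=\big(\{0,1\}^{M^2+M}\times[0,1]\big)\cup\{\text{win},\text{lose}\}$, where unused points are absorbing with reward $0$. The space $\Pi$ consists of the coordinate maps and does not depend on $\varphi$.

We call this random problem $\mathcal M$. The problem $\mathcal M_0$ is identical, except that closing pays $y$ instead of $y+z$. By Eq. 3, its value functions satisfy

$$\|V^\pi-V_0^\pi\|_\infty,\ \|Q^\pi-Q_0^\pi\|_\infty\le50\,T\zeta\Delta^2.\tag{4}$$

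## 4. Theoretical Analysis

We use the two conditions under which DPI is analyzed. The second is Assumption 5 of Gabillon et al. (2011) with a uniform constant.

**Assumption 1.** *$d(\Pi)=0$.*

**Assumption 2.** *There is an optimal policy, with kernel $P^*$, such that $\eta(P^*)^s(P^\pi)^t\le C\rho$ for all $\pi\in\Pi$ and $s,t\ge0$.*

We first record the upper bounds. They follow from the analyses of Lazaric et al. (2010) and Gabillon et al. (2011), and a proof is given in Section 6.4.

**Proposition 1.** *Let Assumption 2 hold, let $\log|\Pi|\le h$ with $h\ge1$, and let $0<\varepsilon\le T$. An expected loss of at most $\varepsilon+CT^2d(\Pi)$ is achievable with*

1. *$\widetilde O(|\mathcal A|C^2hT^8/\varepsilon^2)$ calls and no critic;*
2. *$\widetilde O(|\mathcal A|C^2hT^6/\varepsilon^2)$ calls and $\widetilde O(|\mathcal A|C^2hT^7/\varepsilon^2)$ queries to an $\alpha$-critic, if $\alpha\le\varepsilon/(8CT^2)$.*

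The first three lemmas show that $\mathcal M$ satisfies both assumptions.

**Lemma 1.** *In $\mathcal M$, the policy $G(\pi)$ is greedy for $Q^\pi$ at every state with a tame ledger, so Assumption 1 holds. In both $\mathcal M$ and $\mathcal M_0$, the policy $\top$ is optimal, with $w^\top=1$, at every latent state that it reaches from $\eta$.*

*Proof.* At a state with $\ell$ steps left in its epoch, counting the current one, define

$$F^\pi=(1-\lambda^\ell)u+\lambda^\ell(y_\pi+z_\pi+\xi_\pi).$$

Here $\xi_\pi=(1-\beta)(\nu_\pi-\theta_\pi)$ during the last word of an epoch in a mode other than $S$, and $\xi_\pi=0$ otherwise. At closed states let $F^\pi=w^\pi$.

**(a) Bellman equation.** The term $\xi_\pi$ has mean zero when it is drawn. Suppose that $y_\pi$ and $z_\pi$ are not clipped. By Eq. 2, the identity

$$F^\pi(x)=(1-\lambda)u+\lambda\,\mathbf E[F^\pi(x')]\tag{5}$$

holds for both actions at word steps outside mode $S$. It also holds for the action of $\pi$ at coarse and fine steps, and along a round in mode $S$ that $\pi$ plays from its start.

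**(b) No clipping.** Start from a tame ledger, take any action, and then follow $\pi$. Only the label of the current round can differ from that of $\pi$.

Let $\pi\ne\top$. Its own label has $\sigma=\nu_\pi$, so $y_\pi$ stays within $4\Delta$ of $v_\pi$ and is not clipped. The term added to $z_\pi$ in (R3) vanishes outside mode $B$, and has size at most $20\Delta^2$ in mode $B$. In mode $B$, the label of a variant with $z_\pi=0$ preserves both the mode and $z_\pi=0$. In every other case the label of $\pi$ leads from $B$ to $S$. Hence $z_\pi$ undergoes at most two nontrivial updates and is not clipped.

Let $\pi=\top$. If the mode is $0$ and $y_\top=1$ after the current round, this remains so forever. Otherwise mode $S$ is reached within two more rounds, and $y_\top$ stays below $2$.

**(c) Greediness.** Since $F^\pi$ is bounded, (a) and (b) give $w^\pi=F^\pi$ at all successors of a state with a tame ledger. At word steps, Eq. 5 shows that the two actions tie. At coarse and fine steps, the action-value increases with the resulting $y_\pi+z_\pi$. The letter of $\pi$ leaves this sum unchanged, a good deviation cannot lower it, and a bad one cannot raise it. So the letter of $G(\pi)$ is optimal. Rule (R1) preserves tameness, so all latent states in the support of $\rho$ have tame ledgers.

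**(d) Optimality.** For $\pi=\top$, Eq. 5 holds with "$\ge$" at every state and action. Indeed, all deviations from $\top$ are bad. Clipping can only lower $y_\top$, because $u'\le1\le y_\top$. Finally, every closing amount is at most $y_\top$. Thus $F^\top$ bounds the optimal $w$ from above. Along the trajectory of $\top$ from $\eta$, both $F^\top$ and all payoffs equal $1$. The same argument applies to $\mathcal M_0$. □

**Lemma 2.** *Start from $\eta$, follow $\top$, and switch to $\pi\in\Pi$ at any step of a round $r_0$. The ledger is always tame. If $\pi\ne\top$, then from round $r_0+3$ on the mode is $A$ when $\pi$ is an anchor and $B$ when $\pi$ is a variant. Just before each update that precedes round $r_0$ or occurs in mode $A$ or $B$, all balances equal their targets and all remainders are zero.*

**Lemma 3.** *The law $\mu$ can be chosen, independently of $\varphi$ and the tags, so that $\mathcal M$ and $\mathcal M_0$ satisfy Assumption 2 with $C=O(\log^3M)$.*

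These are proved in Sections 6.1 and 6.2. The next lemma shows that the ladder must be climbed one key at a time, and that each key is expensive.

**Lemma 4.** *Let $\bar n\ge T$ and $M\ge\bar n^3$. Consider an algorithm with the critic $\widehat V^\pi=V_0^\pi$ that makes at most $\bar n$ calls and queries in total. On $\mathcal M_0$, its output satisfies $\mathbf E\int w^{\widehat\pi}d\eta\le3/5$. The same holds on $\mathcal M$ if it makes at most*

$$n_0=\Big\lfloor\frac{T}{3\cdot10^8\,\zeta^2\Delta^5}\Big\rfloor$$

*calls. The expectation includes $\varphi$ and the tags.*

*Proof.* Append to the interaction a test run of $\widehat\pi$ from $\eta$, without stopping, for $I=\lceil6/(1-\beta)\rceil$ epochs. By Eq. 1, it has at most $4T$ steps.

**(a) Tags.** Except with probability $10^{-3}$, no tag is shown twice. Almost surely, any vector and tag that the algorithm names without having seen them form an unused point. Up to this error, we may therefore assume that every sampled state has a fresh independent tag, and that calls and queries concern only states already seen.

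**(b) Lookups.** A *lookup* of a coordinate returns the policy $\pi$ behind it and the displayed position of the group of $G(\pi)$. We simulate the interaction using lookups.

The laws of the letters are invariant under relabeling, so we draw them directly in displayed coordinates. Initial ledgers, the variables $U$ and the uniform labels are also drawn independently of $\varphi$.

The entries $(y_\pi,\bar y_\pi,z_\pi)$ at a visited state depend only on their initial values, the letters of $\pi$ and $G(\pi)$, and the actions, modes, labels and variables $U$ along the path. A lookup thus determines $y_\pi$ and $\bar y_\pi$. It also determines $z_\pi$ for a variant, since $G(\pi)$ is then an anchor and has fine letter $0$. Hence it determines the label of $\pi$. The remainder of an anchor also depends on the position of the key in its block, but $\mathcal M_0$ never uses this remainder.

A step needs a lookup only when it reaches a leaf that is the word of exactly one policy. A critic query $(\pi,x)$ needs at most two: one for $\pi$, and one for the leaf to which the remaining letters of $\pi$ lead. After that leaf, $\pi$ meets only its own labels. So there are at most $q=6\bar n$ lookups, and no payoff or observation needs further information about $\varphi$, apart from the remainders of anchors in $\mathcal M$.

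**(c) Levels cannot be skipped.** In either problem, condition on the permutations within blocks. Each lookup then reveals at most two values of the block permutation. Call a lookup a *jump* if it falls in a block of positive level that has not yet been revealed. The probability of any jump is at most

$$q(K+1)/(M-2q)\le0.01.$$

Without jumps, the block of level $k+1$ is first revealed by looking up a key of level $k$. Looking up $\top$ then implies the event $\mathcal E$ that at least $K$ distinct keys are looked up.

**(d) Keys are not found in $\mathcal M_0$.** Let $\mathbf P$ and $\mathbf P_0$ be the laws of the whole simulation in $\mathcal M$ and $\mathcal M_0$. Under $\mathbf P_0$, condition on the block permutation. The permutations within blocks are accessed only through lookups, so each lookup finds a new key with conditional probability at most $1/(M-q)$. Therefore

$$\mathbf P_0(\mathcal E)\le\binom qK(M-q)^{-K}\le e^{-K}.$$

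**(e) Change of measure.** The two problems differ only when a call at a closed state stops, which happens with probability $1/T$. The winning probabilities lie in $[1/4,3/4]$ and differ by at most $100\zeta\Delta^2$. The critic is the same in both problems. The chain rule and the Bernoulli bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ give

$$\mathrm{KL}(\mathbf P\|\mathbf P_0)\le6\cdot10^4\,n_0\zeta^2\Delta^4/T\le K/100.$$

By data processing, $\mathbf P(\mathcal E)\log(1/\mathbf P_0(\mathcal E))\le\mathrm{KL}(\mathbf P\|\mathbf P_0)+\log2$. Thus $\mathbf P(\mathcal E)\le0.02$. In both problems, $\top$ is looked up with probability at most $0.03$.

**(f) The test run.** Write $u^{(i)}$ for the payoff of epoch $i$, so that $w=(1-\beta)\mathbf E\sum_i\beta^iu^{(i)}$. In the test run, the leaf is chosen without seeing $U$ or the labels. Unless that leaf is the word of $\top$, its bit $\sigma$ has conditional mean at most $1/2$, since $\theta_\pi\le1/2$ for $\pi\ne\top$. Also $u'\le\sigma$, and a closing amount other than that of $\top$ is at most $0.51$.

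Hence $\mathbf E u^{(i)}\le0.51+2(0.03)$ for $1\le i\le I$. Adding the first epoch, the tail and the error in (a),

$$\mathbf E\int w^{\widehat\pi}d\eta\le(1-\beta)+0.57+2e^{-6}+0.003<3/5.\qquad\square$$

We now state the main results. Both are proved in Section 6.3.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le T/100$ and $\Lambda=\log(T^2/\varepsilon)$, and suppose that $T\ge\Lambda^2/c$ and $h\ge\Lambda/c$. There are a policy space with two actions and $\log|\Pi|\le h$, and a family of problems such that:*

1. *each problem satisfies Assumptions 1 and 2 with $C\le\Lambda^3/c$;*
2. *each comes with an $\alpha$-critic, where $\alpha\le\varepsilon\Lambda^4/(cT^2)$;*
3. *every algorithm that makes at most $h(T^2/\varepsilon)^8$ critic queries and at most*
$$\frac{c\,h}{(1-\gamma)^8\,\varepsilon^2\,\Lambda^{11}}$$
*calls has expected loss greater than $\varepsilon$ on some problem of the family.*

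**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $n$ be an integer with $n\ge T\ge(\log n)^2/c$, and let $0<d\le1/T$. There are a policy space with two actions and $\log|\Pi|=O(\log n)$, and a family of problems with $d(\Pi)\le d$ that satisfy Assumption 2 with $C=O(\log^3n)$, such that every algorithm with budget $n$ has expected loss at least*

$$\frac{c\,d}{(1-\gamma)^2\log^4n}$$

*on some problem of the family.*

**Remark 1.** With Proposition 1, Theorem 1 shows that the minimax budget is $\widetilde\Theta\big(h/((1-\gamma)^8\varepsilon^2)\big)$ for two actions and any polylogarithmic $C\ge\Lambda^3/c$. Ignoring logarithms, a key beats the other variants of its block by $\varepsilon/T^2$ in action-value. One call carries $\varepsilon^2/T^7$ nats of information about this difference, and $T$ keys must be found in turn.

**Remark 2.** The lower bound covers every rollout allocation strategy, every reuse of data and every critic trained from the generative model without prior knowledge. In the worst case, none of them saves more than logarithmic factors. It also locates the accuracy at which a supplied critic becomes useful. For $\alpha\ge\varepsilon\Lambda^4/(cT^2)$ the exponent remains eight, while for $\alpha\le\varepsilon/(8CT^2)$ it is at most six.

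**Remark 3.** Theorem 2 does not conflict with the better error propagation of non-stationary methods (Scherrer, 2014). Those methods need $\Pi$ to contain nearly greedy policies for *concatenations* of its members, whereas $d(\Pi)$ concerns only the members themselves. The theorem shows that their gain cannot be obtained without some additional assumption.

## 5. Conclusions

Under the assumptions used to analyze it, DPI is minimax optimal in the horizon, the accuracy and the size of the policy space, up to logarithmic factors. Its quadratic amplification of the inherent greedy error is also unavoidable with a polynomial budget.

These are worst-case results with large constants and logarithmic factors, and they leave three questions open. **1)** We have not determined the dependence on $C$ and $|\mathcal A|$, or shown that $C$ can be an absolute constant. **2)** The exponent with an accurate critic may be smaller than six. **3)** The exponent may change if closure holds at all states, or if $\rho$ covers every policy.

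## 6. Appendix

### 6.1. Proof of Lemma 2

Call a balance or remainder *restored* when $y_\tau=\bar y_\tau$ or $z_\tau=0$, respectively. Rule (R1) does not change a restored entry. A good deviation restores an entry that is too low, and a bad deviation restores one that is too high. If $\pi$ plays a whole epoch, genericity gives the following deviations.

- At coarse steps, every $\tau\ne\top$ outside the group of $\pi$ has a good deviation. It also has a bad one if $G(\tau)$ is outside that group. If $\pi\ne\top$, then $\top$ has a bad deviation.
- At fine steps, if $\pi$ is a variant, every $\tau\notin\{\pi,\top\}$ has a good deviation. It also has a bad one unless $G(\tau)=\pi$.

**(a) Before the switch.** The labels have $\kappa=0$ and $\sigma=1$, so the mode stays $0$ and $y_\top=1$. An update lowers each other balance by $0$ or $\Delta$ and leaves the remainders at zero. Good deviations restore the balances during the next epoch. This also settles the case $\pi=\top$.

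**(b) The switch.** The label of round $r_0$ is arbitrary, and all later labels are those of $\pi$. Remainders are zero in modes $0$ and $1$, so the label of $\pi$ has $\kappa=A$ for an anchor and $\kappa=B$ for a variant. The corresponding mode is entered at the end of round $r_0+1$ or $r_0+2$.

At most one update occurs in these rounds. The new targets therefore satisfy $\bar y_\top\le1+\Delta$ and $\bar y_\tau\in v_\tau+\Delta\{-2,\dots,1\}$ for $\tau\ne\top$. Since $v_{G(\tau)}\ge v_\tau+5\Delta$,

$$\bar y_\tau<\bar y_{G(\tau)}\qquad(\tau\ne\top).\tag{6}$$

All entries are restored at this moment. We continue by induction over updates.

**(c) Mode $A$.** Here $\sigma=\nu_\pi$, so $y_\pi$ does not change. If $G(\tau)=\pi$, Eq. 6 gives $\nu_\tau\le\nu_\pi$, so $y_\tau\le\bar y_\tau$ after the update. The balance of $\top$ does not decrease, and the remainders stay zero. The deviations listed above restore all entries within the next epoch.

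**(d) Mode $B$.** All policies other than $\top$ in the block of $\pi$ have the same threshold, so their balances do not change. These include every $\tau$ for which $\tau$ or $G(\tau)$ lies in the group of $\pi$. Again $y_\top$ does not decrease. For $\tau\ne\top$, the new remainder is

$$z_\tau=\Delta\big[(\bar y_\tau-\theta_\tau)-(\bar y_\pi-\theta_\pi)\big],\qquad|z_\tau|\le20\Delta^2.$$

It is zero for $\tau=\pi$, so the mode stays $B$. By Eq. 6, it is negative if $G(\tau)=\pi$. The listed deviations again restore all entries.

In (c) and (d), $y_\top$ stays at most $1+3\Delta$ and the other balances stay within $\Delta$ of their targets. Hence the ledger is tame. □

### 6.2. Proof of Lemma 3

By Lemma 1, we may take an optimal policy that agrees with $\top$ along its trajectories from $\eta$. We must therefore dominate the state distributions in Lemma 2. The absorbing states have ratio at most $4$, and tags have the same conditional law under all distributions. So it suffices to treat the latent process without stopping.

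**(a) Reduction to four epochs.** By Lemma 2, all epochs after the first start with the same law until the switch. We may thus assume that the switch occurs in epoch $0$ or $1$. Given the new targets, epochs $3,4,\dots$ are identically distributed. Only epochs $0$ to $3$ need be considered. Replacing their generic arrays by unconditioned ones costs a factor of at most $2^4$.

**(b) The start of a round.** Fix a round $r$. Let $\omega$ consist of the arrays and the variables $U$ used in updates. Let the *record* $\mathcal R$ list

- the round $r_0$, and whether $\pi$ is an anchor;
- the coarse actions, fine actions and labels of rounds $r_0,r_0+1,r_0+2$;
- the labels at the ends of the epochs.

There are $O(J)$ records. Let $\mathbf a$ be the coarse and fine actions after round $r_0+2$ and before round $r$. For $\pi\ne\top$, applying the rules with the recorded labels expresses the ledger at the start of round $r$ as a function $Z_r(\mathcal R,\omega,\mathbf a)$. The other labels matter only through $\kappa$, which the record determines.

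Suppose that $\pi\notin\{\top,a_1\}$. The actions $\mathbf a$ are read from the coarse row of $\pi$ and, for a variant, from its fine row. Obtain $\omega'$ by resampling these entries while keeping $\mathbf a$. Under the unconditioned law, $\omega'$ has the same law as $\omega$ and is independent of $\mathbf a$. The coarse actions are uniform, and the fine actions are either uniform or all zero. So, for fixed $\mathcal R$, the law $\mu_{\mathcal R,r}$ of $Z_r(\mathcal R,\omega',\mathbf a)$ does not depend on $\pi$. This ledger is also independent of the unused letters.

We claim that, whenever $\omega$ is generic and compatible with $\mathcal R$, resampling leaves the ledger unchanged with probability at least $2^{-8}$. Only entries whose rule (R1) reads a resampled letter can be affected.

- Let $\pi$ be an anchor. Its own balance is always restored, so its letters do not matter for it. The other affected balances belong to $G^{-1}(\pi)$, which meets at most two groups because $\pi\ne a_1$. By Section 6.1(c), each is restored by the first deviation from its group in the epoch. It suffices that the resampled letter be unchanged at these positions, of which there are at most eight.
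- Let $\pi$ be a variant. By Section 6.1(d), all affected balances and $z_\pi$ are always restored. The only other affected entry is the remainder of the anchor $\tau$ with $G(\tau)=\pi$, if there is one. It is restored by the first fine deviation from $\tau$ in the epoch. This gives at most four positions.

This proves the claim. Summing over records, the joint law of the ledger and the unused letters is at most $2^{12}\sum_{\mathcal R}\mu_{\mathcal R,r}$ times the uniform law of the letters.

For the two policies $\top$ and $a_1$, we do not resample and instead add their own laws under unconditioned arrays, one for each record and round. There are $O(J^2)$ laws in total. Let $\mu$ be their sum, restricted to tame ledgers and normalized. The true ledger is tame, so every state law at the start of a round is at most $O(J^2)$ times the product of $\mu$ and the uniform law of the letters.

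**(c) Within a round.** Fix the state at the start of the round. Uniform actions reproduce the coarse and fine actions with probability at least $1/4$. Dropping the condition that words be distinct costs a factor of $2$.

At depth $j\ge1$ of the tree, the path consists of letters of $\top$ and $\pi$. Resample the first $j$ letters of both words and keep the path. The path is now uniform and independent of the words, as it is under $\rho$, and the unused letters are unchanged. With probability at least $1/4$, neither new word begins with the path. In that event, at most two leaves of the subtree have changed from a policy's label to a uniform one. They take their former labels with probability at least $126^{-2}$.

All factors in this step are absolute constants. The choice of $i$ in the definition of $\rho$ costs a further $W+2$. Hence $C=O(J^2W)=O(\log^3M)$. □

### 6.3. Proofs of Theorems 1 and 2

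*Proof of Theorem 1.* Let $R=T^2/\varepsilon$, $\bar n=\lceil R^{10}\rceil$, $M=\bar n^3$ and $\zeta=6\varepsilon/T$. Then $L=O(\Lambda^2)$, so the conditions of Section 3 hold for small $c$. By Eq. 1,

$$n_0=\Omega\big(T^8/(\varepsilon^2\Lambda^{10})\big),\qquad n_0\le\bar n/2.$$

Take the disjoint union of $m=\lfloor h/\log(M^2+M)\rfloor=\Omega(h/\Lambda)$ independent copies of $\mathcal M$. Let $\eta$ and $\rho$ choose a copy uniformly, and let $\Pi$ be the product of the $m$ policy spaces. Assumptions 1 and 2 hold copy by copy, by Lemmas 1 and 3. By Eq. 4, the critic $V_0^\pi$ has error at most $300\varepsilon\Delta^2=O(\varepsilon\Lambda^4/T^2)$.

Suppose that an algorithm makes at most $mn_0/100$ calls and at most $hR^8\le m\bar n/200$ queries. Then at most $m/50$ copies receive more than $n_0$ calls or more than $\bar n/2$ queries.

For each copy, we obtain an algorithm for $\mathcal M$ by simulating the other copies and stopping before either limit is exceeded. By Lemmas 1 and 4, its expected gap $1-\int w^{\widehat\pi}d\eta$ is at least $2/5$. Gaps lie in $[0,2]$, so the expected gap of the original algorithm, averaged over the copies, is at least $2/5-2/50=0.36$. By Eq. 3, its expected loss is at least

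$$0.36\,\frac{\gamma}{1+\gamma}\,T\zeta>\varepsilon.$$

This is an average over relabelings and tags, so it holds for some choice of them. Finally, $mn_0/100=\Omega\big(hT^8/(\varepsilon^2\Lambda^{11})\big)$. □

*Proof of Theorem 2.* Use $\mathcal M_0$ with $\bar n=n$, $M=n^3$ and $\zeta=d/(100T\Delta^2)$. Eq. 1 gives $\zeta\le1/8$. Lemma 1 and Eq. 4 give $d(\Pi)\le100T\zeta\Delta^2=d$, and Lemma 3 gives the bound on $C$. By Lemma 4 and Eq. 3, the expected loss is at least

$$\frac{T\zeta}6=\frac d{600\Delta^2}\ge\frac{dT^2}{5400L^2},$$

and $L=O(\log^2n)$. □

### 6.4. Proof of Proposition 1

Let $g_k(x)=\max_aQ^{\pi_k}(x,a)-Q^{\pi_k}(x,\pi_{k+1}(x))$. For any sequence of policies, Gabillon et al. (2011, Eq. 8) show that

$$V^*-V^{\pi_I}\le(\gamma P^*)^I(V^*-V^{\pi_0})+\sum_{k<I}(\gamma P^*)^{I-k-1}\sum_{t\ge0}(\gamma P^{\pi_{k+1}})^tg_k.$$

Under Assumption 2, the loss of $\pi_I$ is therefore at most $\gamma^IT+CT^2\max_k\mathcal L_{\pi_k}(\rho;\pi_{k+1})$.

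Set $I=\lceil T\log(4T/\varepsilon)\rceil$ and $\alpha_0=\varepsilon/(8CT^2)$. Let $\pi_{k+1}$ maximize $\sum_i\widehat Q^{\pi_k}(x_i,\pi(x_i))$ over $\Pi$, for $N=O\big(T^2\alpha_0^{-2}\log(2IT|\Pi|/\varepsilon)\big)$ states $x_i\sim\rho$.

For the first claim, draw fresh states at each iteration and use one rollout of length $\lceil T\log(T/\alpha_0)\rceil$ per state and action. For the second, draw the states and one successor $x_{i,a}'$ per action only once. Then use $\widehat Q^\pi(x_i,a)=r(x_i,a)+\gamma\widehat V^\pi(x_{i,a}')$ at every iteration.

In both cases the bias is at most $\alpha_0$. Apply Hoeffding's inequality, with a union bound over iterations and policies in the first case and over pairs of policies in the second. With probability at least $1-\varepsilon/(4T)$, every empirical average is within $\alpha_0$ of its mean. On this event, $\mathcal L_{\pi_k}(\rho;\pi_{k+1})\le d(\Pi)+4\alpha_0$ for all $k$. The expected loss is thus at most $\varepsilon+CT^2d(\Pi)$, and counting calls and queries gives the stated bounds. □
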